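# From Two Blocks to Joint Independence: Dimension-Free Bounds for HSIC and Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert–Schmidt independence criterion (HSIC) is well understood for two variables, but Szabó and Sriperumbudur showed that this theory does not carry over to three or more. We ask how much is lost when the joint independence of $M$ variables is assessed by two-variable criteria alone. Put the variables in random order and take the largest dependence between an initial segment and the rest. We prove that for every tensor product of bounded nonnegative kernels, this quantity bounds the kernel distance to the nearest product distribution, with a constant that depends on neither $M$ nor the kernels. The same holds in total variation, where the bound is two-sided. For universal kernels that change sign the loss can be of order $\sqrt M$, and for the Wasserstein distance the worst-case loss is of order $\log M$. We obtain a kernel test of joint independence whose sample size and tolerance to corrupted data do not depend on $M$.

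## 1. Introduction

A bounded kernel $k$ represents a probability measure $P$ by its mean embedding $\mu_k(P)=\int k(\cdot,x)\,dP(x)$ in a reproducing kernel Hilbert space (RKHS). The distance between two embeddings is the maximum mean discrepancy (MMD; Gretton et al., 2012). With a tensor product kernel, the MMD between a joint distribution and the product of its two marginals is HSIC (Gretton et al., 2005). It vanishes only under independence as soon as both kernels are characteristic (Lyons, 2013; Szabó and Sriperumbudur, 2018).

Causal discovery and independent subspace analysis need the joint independence of many variables, and several criteria have been built for this purpose (Pfister et al., 2018; Chakraborty and Zhang, 2019; Böttcher et al., 2019). Szabó and Sriperumbudur (2018) found that $M\ge3$ differs from $M=2$: characteristic kernels no longer make the $M$-variable HSIC a valid criterion, although universal kernels do. Guella (2024) extends this classification. These results describe when a criterion is zero. A finite sample can only show that it is small, so we also need to know what a small value implies when $M$ is large.

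The two-variable theory can be applied by cutting the variables into two blocks. The variables are jointly independent exactly when each initial segment of some ordering is independent of the rest. Criteria such as that of Matteson and Tsay (2017) rest on decompositions of this kind. However, the errors of the $M-1$ steps add up. Our **goal** is to decide whether this loss is unavoidable.

We find that it largely disappears when the ordering is random:

1. For HSIC with nonnegative kernels, the loss is an absolute constant. Universality is not needed, and it cannot replace the sign condition.
2. In total variation, the distance to the product distributions equals the dependence between two random blocks, up to absolute constants.
3. The phenomenon depends on the discrepancy. The worst-case loss is logarithmic for the Wasserstein distance and linear for mutual information.

| Discrepancy | Price of using two blocks (Definition 1) | Result |
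|---|---|---|
| MMD, any nonnegative component kernels | at most $75$ | Theorem 3 |
| MMD, universal kernels that change sign | can be at least $\sqrt M/3$ | Example 2 |
| Total variation | $\Theta(1)$ | Theorem 4 |
| Wasserstein | $\Theta(\log M)$ | Theorem 6 |
| Kullback–Leibler | $M-1$ | Remark 2(iv) |

*Table 1: Summary of results.*

Section 2 fixes notation and Section 3 states the problem. Section 4 presents the results and compares them with earlier work, the closest being the quantum product test of Harrow and Montanaro (2013). The proofs are in Section 5.

## 2. Definitions and Notation

Let $M\ge2$, $[M]=\{1,\dots,M\}$, and $\mathcal X=\times_{m=1}^M\mathcal X_m$ with each $\mathcal X_m$ Polish. For a probability measure $P$ on $\mathcal X$ and $A\subseteq[M]$, $P_A$ is the marginal on the coordinates in $A$. The set of product probability measures $\otimes_mQ_m$ is $\mathrm{Prod}$. The symbol $\mathbb E_A$ denotes the average over all $2^M$ subsets. The permutation $\sigma$ of $[M]$ is uniformly random, and $\sigma[j]=\{\sigma(1),\dots,\sigma(j)\}$. The letter $C$ denotes absolute constants that may change from line to line.

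Each kernel $k_m$ on $\mathcal X_m$ is bounded and measurable, with separable RKHS $\mathcal H_m$. It is *nonnegative* if $k_m(x,y)\ge0$ for all $x,y$. Gaussian, Laplacian, Matérn, inverse multiquadric and Kronecker delta kernels are examples. We put $k=\otimes_mk_m$ and $\mathcal H_A=\otimes_{m\in A}\mathcal H_m$, with $\mathcal H_\emptyset=\mathbb R$. The embedding into any $\mathcal H_A$ is written $\mu$. The sine of the angle between two lines, $\sin\angle$, satisfies the triangle inequality.

We use four discrepancies $d$:

- $\mathrm{MMD}(P,Q)=\|\mu(P)-\mu(Q)\|$;
- $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$;
- the Kullback–Leibler divergence $\mathrm{KL}(P\|Q)$;
- the 1-Wasserstein distance $W$ for the cost $\sum_m\varrho_m(x_m,y_m)$, where $\varrho_m$ is a bounded metric inducing the topology of $\mathcal X_m$.

The *swap* $\tau_A$ maps $(x,x')\in\mathcal X^2$ to the pair obtained by exchanging $x_m$ and $x'_m$ for $m\in A$. The same symbol denotes the corresponding unitary operator on $\mathcal H_{[M]}\otimes\mathcal H_{[M]}$. Note that $\tau_A\tau_B=\tau_{A\triangle B}$.

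## 3. Problem Formulation

**Definition 1 (cuts, scan and price).** For a discrepancy $d$, put
$$
d_A(P)=d(P,P_A\otimes P_{A^c}),\qquad \mathrm{scan}_d(P,\sigma)=\max_{0\le j\le M}d_{\sigma[j]}(P),\qquad \mathrm{dist}_d(P)=\inf_{Q\in\mathrm{Prod}}d(P,Q).
$$
The *price* of $d$ is the least $\Lambda$ such that $\mathrm{dist}_d(P)\le\Lambda\,\mathbb E_\sigma\,\mathrm{scan}_d(P,\sigma)$ for all $P$, over all the domains and kernels under consideration.

An initial segment of $\sigma$ whose length is Binomial$(M,\frac12)$ is a uniformly random subset. Hence $\mathbb E_A\,d_A\le\mathbb E_\sigma\,\mathrm{scan}_d$.

**Remark 2.**

(i) **Kernels.** The quantity $\mathrm{MMD}_A(P)$ is the two-variable HSIC between $X_A$ and $X_{A^c}$, where $X\sim P$. If the $k_m$ are continuous and universal on compact domains, so is $k$ (Szabó and Sriperumbudur, 2018). MMD then metrizes weak convergence, so $\mathrm{dist}_{\mathrm{MMD}}(P)=0$ exactly under joint independence.

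(ii) **The order must be random.** Take $M/2$ independent pairs, each equal to $(1,1)$ with probability $1/M$ and to $(0,0)$ otherwise. In the natural order, $\mathrm{scan}_{\mathrm{TV}}\le2/M$. The cut between odd and even indices has $\mathrm{TV}_A\ge1-e^{-1/2}$, so $\mathrm{dist}_{\mathrm{TV}}\ge0.13$ by the elementary left inequality in (1) below.

(iii) **The nearest product is the right target.** On $\{0,1\}^M$ let $P=(1-\frac1M)\delta_{\mathbf 0}+\frac1M\delta_{\mathbf 1}$. This measure is within $1/M$ of a product in total variation, and $\mathrm{TV}_A\le3/M$ for all $A$. Yet for delta kernels the $M$-variable HSIC, $\mathrm{MMD}(P,\otimes_mP_m)$, is at least $1-\frac1M-\frac1e$.

(iv) **Mutual information has price $M-1$.** The chain rule gives $\mathrm{dist}_{\mathrm{KL}}(P)=\sum_{j\ge2}I(X_{\sigma(j)};X_{\sigma[j-1]})\le(M-1)\,\mathrm{scan}_{\mathrm{KL}}$. Equality holds for $M$ copies of one fair bit.

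Our **goal** is to determine how the price of the other three discrepancies grows with $M$.

## 4. Main Results

We start with HSIC.

**Theorem 3.** *Let $k_1,\dots,k_M$ be nonnegative. For every $P$ and every $\eta\in(0,1)$, with probability at least $1-\eta$ over $\sigma$,*
$$
\mathrm{dist}_{\mathrm{MMD}}(P)\le30\,\eta^{-3/2}\,\mathrm{scan}_{\mathrm{MMD}}(P,\sigma).
$$
*In particular, the price is at most $75$.*

Harrow and Montanaro (2013) proved that a unit tensor which is almost of rank one across a random cut is close to an elementary tensor. Soleimanifar and Wright (2022) gave a short inductive proof, which we adapt in Lemma 10. Their theorem places $\mu(P)$ near an elementary tensor, but such a tensor need not be the embedding of a probability measure. The next example shows that this gap can be exponentially large.

**Example 1.** Use delta kernels on $\{0,1\}^M$, and let $P$ be the equal mixture of $\delta_{\mathbf 0}$ and the uniform distribution. Then $\mu(P)$ is within $2^{-M/2}$ of an elementary tensor, while $\mathrm{dist}_{\mathrm{MMD}}(P)\ge\frac1{5\sqrt M}-2^{-M/2}$.

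We close the gap by building the product measure from tilted marginals along the ordering. This step uses the sign of the kernels, and the theorem fails without that assumption.

**Example 2.** Let $M\ge3$, let $\mathcal X_m=\{e_1,-e_1,e_2,e_3\}\subset\mathbb R^3$, and let $k_m(x,y)=\langle x,y\rangle$. This kernel is characteristic, and on $\{\pm e_1\}$ it is the kernel in the counterexamples of Szabó and Sriperumbudur (2018). There is a $P$ with
$$
\mathrm{dist}_{\mathrm{MMD}}(P)>\tfrac13\sqrt M\,\max_A\mathrm{MMD}_A(P).
$$
The inequality persists for the universal kernels $\langle x,y\rangle+\zeta\delta_{x,y}$ when $\zeta>0$ is small enough.

Our second theorem concerns total variation, which is half the supremum of MMD over all kernels bounded by one.

**Theorem 4.** *For every $P$,*
$$
\tfrac13\max_A\mathrm{TV}_A(P)\le\mathrm{dist}_{\mathrm{TV}}(P)\le C\,\mathbb E_A\mathrm{TV}_A(P).\tag{1}
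$$
*Moreover, for every $\eta\in(0,1)$, we have $\mathrm{dist}_{\mathrm{TV}}(P)\le C\eta^{-1}\mathrm{scan}_{\mathrm{TV}}(P,\sigma)$ with probability at least $1-\eta$.*

Suppose every cut is within $\varepsilon$ of independence. The triangle inequality gives $\mathrm{dist}_{\mathrm{TV}}\le(M-1)\varepsilon$. The Harrow–Montanaro theorem, applied to the square root of the density, settles the analogous question for the Hellinger distance and gives $\mathrm{dist}_{\mathrm{TV}}\le C\sqrt\varepsilon$. We know of no better earlier bound. Theorem 4 gives the optimal order $\varepsilon$, although the constant from our proof is very large. Its core is the following inequality.

**Proposition 5.** *Let $Q$ be a product measure with full support on a finite $\mathcal X$, and let $\mathcal L$ be the space of additive functions $\sum_m\ell_m(x_m)$. Draw $X,X'\sim Q$ and a uniform subset $A$ independently, and put $(Y,Y')=\tau_A(X,X')$. For $f:\mathcal X\to\mathbb R$ define*
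$$
\partial f=f(X)+f(X')-f(Y)-f(Y').
$$
*Then $\min_{\ell\in\mathcal L}\|f-\ell\|_{L^1(Q)}\le C\,\mathbb E|\partial f|$.*

Four-point tests of additivity have been analyzed in the supremum norm on the binary cube (Kalton and Roberts, 1983) and in Hamming distance (Dinur and Golubev, 2019; Bogdanov and Prakriya, 2021; Westover et al., 2025). The $L^2$ version follows by orthogonal projection onto $\mathcal L$. That argument fails in $L^1$, where the norm of the projection grows with $M$.

For the Wasserstein distance (see Nies et al., 2021, for its use as a dependence measure), the price is unbounded.

**Theorem 6.**

(i) *For every $P$, $W(P,\otimes_mP_m)\le\lceil\log_2M\rceil\max_AW_A(P)$.*

(ii) *The factor in (i) cannot be replaced by any number below $\log_2M$, even for finite metric spaces. The price of $W$ lies between $\frac12\log_2M$ and $8\lceil\log_2M\rceil$.*

(iii) *Suppose each $\mathcal X_m$ has diameter at most $1$ and is covered by $q\ge3$ balls of radius $\gamma\in(0,\frac12]$. If $\mathbb E_AW_A(P)\le\gamma M$, then $W(P,\otimes_mP_m)\le C\gamma M\log(\gamma^{-1}\log q)$.*

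For variables in $[0,1]$, part (iii) bounds the error per coordinate by $C\gamma\log(1/\gamma)$, whatever $M$ is. We do not know whether this logarithm is needed.

We end with two statistical consequences.

**Corollary 7.** *Let $0\le k_m\le1$ and $\alpha,\eta\in(0,1)$. Draw $n$ independent observations from $P$, replace at most $\beta n$ of them arbitrarily, and let $\hat P$ be the resulting empirical measure. Let $\sigma$ be independent of the original observations, and put $r=C\sqrt{\log(2/\alpha)/n}+6\beta$. With probability at least $1-\alpha$,*
$$
|\mathrm{scan}_{\mathrm{MMD}}(\hat P,\sigma)-\mathrm{scan}_{\mathrm{MMD}}(P,\sigma)|\le r.
$$
*Hence the test that rejects independence when $\mathrm{scan}_{\mathrm{MMD}}(\hat P,\sigma)>r$ has level $\alpha$. Its power is at least $1-\alpha-\eta$ whenever $\mathrm{dist}_{\mathrm{MMD}}(P)>60\,\eta^{-3/2}r$.*

Running entrywise products of the Gram matrices give the statistic in $O(Mn^2)$ operations, the same order as the $M$-variable HSIC. The latter has no such stability. As in Remark 2(iii), one corrupted observation can move it from $0$ to at least $1-\frac1n-e^{-M/n}$. Schrab and Kim (2025) study HSIC under corruption for two variables.

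**Corollary 8.** *Let $P$ have a density proportional to $p$ with respect to a product of $\sigma$-finite measures. Draw $X,X'\sim P$ and a uniform subset $A$ independently, and put*
$$
(Y,Y')=\tau_A(X,X'),\qquad\xi=\Big(1-\frac{p(Y)\,p(Y')}{p(X)\,p(X')}\Big)_+ .
$$
*Then $C^{-1}\mathrm{dist}_{\mathrm{TV}}(P)\le\mathbb E\xi\le4\,\mathrm{dist}_{\mathrm{TV}}(P)$.*

Since $\xi\in[0,1]$, Chernoff's bound shows that $O(\varepsilon^{-1}\log(2/\alpha))$ samples and evaluations of $p$ separate $\mathrm{dist}_{\mathrm{TV}}\ge\varepsilon$ from $\mathrm{dist}_{\mathrm{TV}}\le\varepsilon/C$ with error probability $\alpha$. The error of the best mean-field approximation can therefore be assessed in any dimension without finding that approximation.

## 5. Proofs

### 5.1 Auxiliary Lemmas

**Lemma 9.** *Let $\mathcal G$ be a family of subsets of $[M]$ that contains all of $\sigma[0],\dots,\sigma[M]$ with probability $p>0$. Then every subset of $[M]$ is a symmetric difference of at most $3/p-1$ members of $\mathcal G$.*

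*Proof.* Taking a segment of binomial length shows that $|\mathcal G|\ge p2^M$. Join two subsets when their symmetric difference lies in $\mathcal G$. This graph is connected, because the segments of one ordering generate all singletons. Along a shortest path $A_0,\dots,A_D$, the families $\{A_{3i}\triangle G:G\in\mathcal G\}$ are disjoint. Hence $\lfloor D/3\rfloor+1\le1/p$, which gives $D\le3/p-1$. ∎

Let $\mathcal C_A\subset\mathcal H_A$ be the closure of the set of embeddings of finite nonnegative measures. For nonnegative kernels, its elements are nonnegative functions. For a unit vector $u\in\mathcal H_{[M]}$, put $\Delta_u(A)=\|u\otimes u-\tau_A(u\otimes u)\|$.

**Lemma 10.**

(i) *$\Delta_u(A\triangle B)\le\Delta_u(A)+\Delta_u(B)$. If $\|u-a\otimes b\|\le\delta$ for some $a\in\mathcal H_A$ and $b\in\mathcal H_{A^c}$, then $\Delta_u(A)\le2\delta$.*

(ii) *If the kernels are nonnegative and $u\in\mathcal C_{[M]}$, there are unit vectors $v_m\in\mathcal C_{\{m\}}$ with $\sin^2\angle(u,\otimes_mv_m)\le\frac32\max_A\Delta_u(A)^2$.*

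*Proof.* (i) The first claim holds because the swaps are unitary. For the second, let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of $u$ across the cut. Then $\lambda_1\ge1-\delta^2$, and
$$
\langle u\otimes u,\tau_A(u\otimes u)\rangle=\textstyle\sum_i\lambda_i^2\ge2\lambda_1-1\ge1-2\delta^2 .
$$

(ii) We follow the induction of Soleimanifar and Wright (2022), keeping the vectors inside the cones. Let $\Pi_m=(I+\tau_{\{m\}})/2$ and
$$
\pi(u)=\|\Pi_1\cdots\Pi_M(u\otimes u)\|^2=1-\tfrac12\mathbb E_A\Delta_u(A)^2 .
$$
It suffices to find $v_m$ with $\langle u,\otimes_mv_m\rangle^4\ge3\pi(u)-2$. With a single factor, take $v_1=u$.

For the inductive step, view $u$ as a Hilbert–Schmidt operator $T:\mathcal H_1\to\mathcal H_{\{2,\dots,M\}}$. If $u=\mu(\nu)$ and $a\in\mathcal C_{\{1\}}$, then $Ta$ is the embedding of a marginal of the nonnegative measure $a(x_1)\,d\nu(x)$. By continuity and symmetry, $T$ and $T^*$ map the two cones into each other.

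The cone $\mathcal C_{\{1\}}$ spans a dense subspace, so one of its elements has a nonzero projection onto the top eigenspace of $T^*T$. Power iteration from this element stays in the cone. We may therefore choose a singular value decomposition $u=\sum_i\sqrt{\lambda_i}\,a_i\otimes b_i$ with $a_1$ and $b_1$ in the cones.

The vector $\Pi_1(u\otimes u)$ has squared norm $\frac12(1+\sum_i\lambda_i^2)$. Its component whose first factor is $a_1\otimes a_1$ equals $\lambda_1\,a_1^{\otimes2}\otimes b_1^{\otimes2}$. The projection $\Pi_2\cdots\Pi_M$ keeps this component orthogonal to the remainder. Thus
$$
\pi(u)\le\lambda_1^2\pi(b_1)+\tfrac12\big(1+\textstyle\sum_i\lambda_i^2\big)-\lambda_1^2,
$$
which rearranges to
$$
3\pi(u)-2\le\lambda_1^2\big(3\pi(b_1)-2\big)+\tfrac12\big(\lambda_1^2+3\textstyle\sum_{i>1}\lambda_i^2-1\big).
$$
The last bracket is nonpositive, since $\sum_{i>1}\lambda_i^2$ is at most both $\lambda_1(1-\lambda_1)$ and $(1-\lambda_1)^2$. Take $v_1=a_1$ and apply the induction hypothesis to $b_1$. ∎

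**Lemma 11.** *Let $d\in\{\mathrm{TV},W\}$. Then $\max_Ad_A\le8\,\mathbb E_Ad_A$. Also, $\max_Ad_A\le12\eta^{-1}\mathrm{scan}_d$ with probability at least $1-\eta$.*

*Proof.* Let $\chi(A)=d(P^{\otimes2},\tau_AP^{\otimes2})$, where for $W$ the costs of the two copies are added. Projecting onto one copy gives $d_A\le\chi(A)$. The measure $(P_A\otimes P_{A^c})^{\otimes2}$ is $\tau_A$-invariant and lies within $2d_A$ of $P^{\otimes2}$, so $\chi(A)\le4d_A$. Swaps preserve $d$, so $\chi(A\triangle B)\le\chi(A)+\chi(B)$.

Writing $A=B\triangle(A\triangle B)$ with $B$ uniform gives the first claim. If $\Pr(\mathrm{scan}_d\le\varepsilon)=p>0$, Lemma 9 gives $\max_Ad_A\le12\varepsilon/p$. Take $\varepsilon$ to be the least value with $\Pr(\mathrm{scan}_d\le\varepsilon)\ge\eta$. Then $\mathrm{scan}_d\ge\varepsilon$ with probability at least $1-\eta$, and the second claim follows. ∎

### 5.2 Proof of Theorem 3

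We prove the implication
$$
\Pr(\mathrm{scan}_{\mathrm{MMD}}\le\varepsilon)=p>0\quad\Longrightarrow\quad\mathrm{dist}_{\mathrm{MMD}}(P)\le30\,\varepsilon\,p^{-3/2}.\tag{2}
$$
It shows that the $\eta$-quantile of the scan is at least $\eta^{3/2}\mathrm{dist}_{\mathrm{MMD}}/30$. This gives the first claim, and integrating over $\eta$ gives the price $75$. Write $\psi_A=\mu(P_A)$ and $\psi=\mu(P)$.

**Step 1: $\mathrm{dist}_{\mathrm{MMD}}(P)\le\|\psi\|$.** Let $g_m$ be the point of least norm in the closure of the convex set of embeddings of probability measures on $\mathcal X_m$. Then $g_m(x)\ge\|g_m\|^2$ for all $x$. So $g=\otimes_mg_m$ satisfies $\langle\psi,g\rangle\ge\|g\|^2$, and hence $\|\psi-g\|\le\|\psi\|$. The claim follows because $g$ is a limit of embeddings of product measures.

We may assume $\psi\ne0$. Put $\delta=\varepsilon/\|\psi\|$ and $\rho=\delta p^{-3/2}$. Step 1 proves (2) when $\rho\ge\frac1{30}$, so assume $\rho<\frac1{30}$.

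**Step 2: a common direction.**Call $A$ *good* if $\|\psi-\psi_A\otimes\psi_{A^c}\|\le\varepsilon$. Apply Lemmas 9 and 10 to $u=\psi/\|\psi\|$. They give nonnegative unit vectors $v_m$ such that $v=\otimes_mv_m$ satisfies
$$
\sin\angle(\psi,v)\le2.5\,(3/p-1)\,\delta .
$$
For good $A$ we have $\sin\angle(\psi,\psi_A\otimes\psi_{A^c})\le\delta$, so $\sin\angle(v,\psi_A\otimes\psi_{A^c})\le7.5\,\delta/p\le\frac14$. Cosines multiply under tensor products. Hence the same bound holds for $\sin\angle(v_A,\psi_A)$, where $v_A=\otimes_{m\in A}v_m$. Put
$$
c_A=\langle\psi_A,v_A\rangle=\mathbb E\prod_{m\in A}v_m(X_m),\qquad c=c_{[M]} .
$$
For good $A$ we obtain $c_A>0$ and
$$
\|\psi_A-c_Av_A\|^2\le60\,c_A^2\,\delta^2/p^2,\qquad|c-c_Ac_{A^c}|\le\varepsilon.\tag{3}
$$

**Step 3: tilted marginals.** Let $A$ be good and $m\in A$. Since $c_A>0$, also $c_{A\setminus m}>0$. Define a probability measure on $\mathcal X_m$ by
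$$
Q_m^A(B)=\frac1{c_{A\setminus m}}\,\mathbb E\Big[\mathbf 1_B(X_m)\prod_{l\in A\setminus m}v_l(X_l)\Big].
$$
Its embedding has the form
$$
\mu(Q_m^A)=\frac{c_A}{c_{A\setminus m}}\,(v_m+h_m^A),\qquad h_m^A\perp v_m .
$$
The vector $c_A\,h_m^A\otimes v_{A\setminus m}$ is the orthogonal projection of $\psi_A$ onto $v_m^\perp\otimes v_{A\setminus m}$. These subspaces are orthogonal to one another and to $v_A$. So (3) gives
$$
\sum_{m\in A}\|h_m^A\|^2\le60\,\delta^2/p^2.\tag{4}
$$

**Step 4: choosing the tilts.** Let $s=\lfloor M/2\rfloor$. For $m=\sigma(j)$, set
$$
A(m)=\begin{cases}\sigma[j],&j>s,\\ \sigma[j-1]^c,&j\le s.\end{cases}
$$
Each of these sets has more than $M/2$ elements. Conditionally on the set attached to position $j$, the index $\sigma(j)$ is uniform in that set. Let $Z$ be the sum of $\|h_m^{A(m)}\|^2$ over those $m$ for which $A(m)$ is good. By (4), $\mathbb EZ\le120\,\delta^2/p^2$.

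With probability $p$, all segments and their complements are good. Among these orderings we can therefore fix one with $Z\le120\rho^2$. Let $Q=\otimes_mQ_m^{A(m)}$. The scalar factors telescope in each half of the ordering:
$$
\mu(Q)=\kappa\bigotimes_m\big(v_m+h_m^{A(m)}\big),\qquad\kappa=\frac c{c_{\sigma[s]}}\cdot\frac c{c_{\sigma[s]^c}} .
$$
We have $0.96\|\psi\|\le c\le\|\psi\|$ and $\varepsilon\le\rho\|\psi\|\le\|\psi\|/30$. By (3),
$$
|\kappa-c|\le\frac{c\varepsilon}{c-\varepsilon}\le1.04\,\varepsilon,\qquad\kappa\le1.04\,\|\psi\| .
$$
Also, $\|\otimes_m(v_m+h_m^{A(m)})-v\|^2\le e^Z-1\le(12\rho)^2$. Therefore
$$
\|\mu(Q)-\psi\|\le12\rho\kappa+|\kappa-c|+\|cv-\psi\|\le(12.5+1.04+7.5)\,\rho\|\psi\|\le30\,\varepsilon p^{-3/2}.
$$
This proves (2). ∎

### 5.3 Proofs of Examples 1 and 2

**Example 1.** Here MMD is the Euclidean distance between probability vectors, and $P$ is within $2^{-M/2}$ of $\frac12\delta_{\mathbf 0}$. It suffices to show that every product $Q$ is at distance at least $1/(5\sqrt M)$ from $\frac12\delta_{\mathbf 0}$. This is clear unless $z=Q(\mathbf 0)\in[\frac14,\frac34]$. In that case, with $q_m=Q_m(1)$, the $M$ strings containing a single one have total mass
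$$
z\sum_m\frac{q_m}{1-q_m}\ge z\log\frac1z\ge\frac15 .
$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Example 2.** Let $\theta=1/(2M)$. Let $U$ and $R$ be the distributions on $\{\pm e_1\}$ with means $0$ and $\theta e_1$. For $0<s\le\frac12$, define
$$
P=R^{\otimes M}-sU^{\otimes M}+\theta s\sum_m\Big[\delta_{e_2}^{(m)}\otimes R^{\otimes(M-1)}+\delta_{e_3}^{(m)}\otimes\big(2U^{\otimes(M-1)}-R^{\otimes(M-1)}\big)\Big],
$$
where the superscript $(m)$ marks the $m$th factor. This measure has mass one. It is nonnegative because $(1-\theta)^M\ge\frac12$ and $(1+\theta)^M\le2$. Since $\mu(U)=0$,
$$
\mu(P_A)=\theta^{|A|}\Big[e_1^{\otimes A}+s\sum_{m\in A}(e_2-e_3)^{(m)}\otimes e_1^{\otimes A\setminus m}\Big]\quad(|A|\ge2),\qquad\mu(P_m)=\theta\,[e_1+s(e_2+e_3)].
$$
Hence $\max_A\mathrm{MMD}_A(P)=\theta^M(2s+O(s^2))$ as $s\to0$ with $M$ fixed.

In the embedding of a product measure, the coefficients of $e_2^{(m)}\otimes e_1^{\otimes(M-1)}$ and $e_3^{(m)}\otimes e_1^{\otimes(M-1)}$ cannot have opposite signs. In $\mu(P)$ they equal $\pm\theta^Ms$. Summing the squared errors over $m$ gives $\mathrm{dist}_{\mathrm{MMD}}(P)\ge\theta^Ms\sqrt M$, which proves the inequality for small $s$.

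On a finite domain both sides are continuous in the kernel. Adding $\zeta\delta_{x,y}$ makes the Gram matrix positive definite, and so the kernel universal. ∎

### 5.4 Proof of Proposition 5

Let $\operatorname{dist}_r(\cdot,\mathcal L)$ denote distance in $L^r(Q)$. The operator $\partial$ is linear and vanishes on $\mathcal L$. After subtracting a nearest additive function and rescaling, we may assume $\|f\|_1=\operatorname{dist}_1(f,\mathcal L)=1$. We must bound $\varepsilon=\mathbb E|\partial f|$ below by an absolute constant.

The proof shows that minimality keeps the high level sets of $f$ far from $\mathcal L$. If $\varepsilon$ is small, this forces $f$ to have light tails, and the $L^2$ inequality then applies.

**Step 1: the $L^2$ inequality.** Let $g=\sum_Sg_S$ be the Hoeffding decomposition of a function $g$ (O'Donnell, 2014, Chapter 8). By the symmetry among the four points,
$$
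\mathbb E(\partial g)^2=4\,\mathbb E[g(X)\,\partial g]=4\sum_{|S|\ge2}(1-2^{1-|S|})\|g_S\|_2^2\ge2\operatorname{dist}_2(g,\mathcal L)^2.\tag{5}
$$

**Step 2: level sets.** By the Hahn–Banach theorem there is a function $\varphi$ with $|\varphi|\le1$, $\varphi\perp\mathcal L$ and $\mathbb E[\varphi f]=1$. Thus $\varphi=1$ on $\{f>0\}$ and $\mathbb E[\varphi\mid X_m]=0$. It follows that $Q(f>0\mid X_m)\le\frac12$ for every $m$.

Fix $t\ge12$, and let $B=\{f>t\}$ and $p=Q(B)\le\frac1{12}$. Put
$$
b_m=Q(B\mid X_m)-p,\qquad b=\textstyle\sum_mb_m,\qquad w=\mathbb Eb^2 .
$$
The orthogonal projection of $\mathbf 1_B$ onto $\mathcal L$ is $p+b$, so $w=\mathbb E[\mathbf 1_Bb]\le p$. The $b_m$ are independent, centered and bounded in absolute value by $\frac12$. Hence $\mathbb Eb^4\le3w^2+w/4\le w/2$. Hölder's inequality gives $w^4\le p^3w/2$, that is, $w\le2^{-1/3}p$. (This is an elementary case of the level inequalities for global sets of Keevash et al., 2024.) Since $|\partial\mathbf 1_B|\le2$, (5) yields
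$$
\mathbb E|\partial\mathbf 1_B|\ge p-p^2-w\ge p/10.\tag{6}
$$

**Step 3: tails.** Let $K\ge12$. For real numbers $a,a'$,
$$
\int_K^\infty\big|\mathbf 1_{a>t}+\mathbf 1_{a'>t}-\mathbf 1_{a+a'>t}\big|\,dt\le2|a'|\,\mathbf 1_{|a|>K/2}+2|a|\,\mathbf 1_{|a'|>K/2}.
$$
Indeed, the integral is at most $2\min(|a|,|a'|)$, and it vanishes if both absolute values are at most $K/2$. Apply this to the pairs $(f(X),f(X'))$ and $(f(Y),f(Y'))$, each of which has independent entries. The sums of the two pairs differ by $\partial f$, so
$$
\int_K^\infty\mathbb E|\partial\mathbf 1_{f>t}|\,dt\le\varepsilon+8\,Q(|f|>K/2).
$$
Let $m(K)=\mathbb E(|f|-K)_+$. Combining the last display with (6), for both $f$ and $-f$, gives
$$
m(K)\le20\varepsilon+160\,Q(|f|>K/2)\le20\varepsilon+\frac{640}K\,m(K/4).
$$
Applying this twice and using $m\le1$, we obtain $m(K)\le40\varepsilon+2\cdot10^6K^{-2}$ for $K\ge640$.

**Step 4: truncation.** Let $g$ be $f$ clipped to $[-K,K]$. Then $\|f-g\|_1=m(K)$, $|\partial g|\le4K$ and $\mathbb E|\partial g|\le\varepsilon+4m(K)$. By (5),
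$$
1=\operatorname{dist}_1(f,\mathcal L)\le m(K)+\sqrt{2K\big(\varepsilon+4m(K)\big)} .
$$
For $K=10^8$ and $\varepsilon\le10^{-11}$, the right side is below $0.7$. Hence $\varepsilon>10^{-11}$. ∎

### 5.5 Proof of Theorem 4

For $Q\in\mathrm{Prod}$,
$$
\mathrm{TV}_A(P)\le\mathrm{TV}(P,Q)+\mathrm{TV}(Q_A,P_A)+\mathrm{TV}(Q_{A^c},P_{A^c})\le3\,\mathrm{TV}(P,Q).
$$
This is the left inequality in (1). By Lemma 11, it remains to prove $\mathrm{dist}_{\mathrm{TV}}(P)\le C\varepsilon$ for $\varepsilon=2\max_A\mathrm{TV}_A(P)$. We may assume that $\varepsilon$ is below a small absolute constant. In Steps 1–3 the domains are finite.

**Step 1: a first approximation.** Use delta kernels and $u=\sqrt P$. Since $\|\sqrt P-\sqrt{P_A}\otimes\sqrt{P_{A^c}}\|_2^2\le\varepsilon$, Lemma 10 gives a nonnegative elementary unit tensor $v$ with $\sin^2\angle(u,v)\le6\varepsilon$. The product measure $Q=v^2$ satisfies
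$$
\|P-Q\|_1\le\|u-v\|_2\|u+v\|_2=2\sin\angle(u,v)\le2\sqrt{6\varepsilon}.
$$
If $\varepsilon=0$ we are done. Otherwise, perturb $Q$ to a product with full support and $\|P-Q\|_1\le5\sqrt\varepsilon$.

**Step 2: linearization.** Write $P=(1+f)Q$, and take norms and expectations with respect to $Q$. Then $\mathbb Ef=0$ and $\|f\|_1\le5\sqrt\varepsilon$. With $f_A=\mathbb E[f\mid X_A]$, the density of $P_A\otimes P_{A^c}$ is $(1+f_A)(1+f_{A^c})$. Therefore
$$
\|f-f_A-f_{A^c}\|_1\le\varepsilon+\|f_A\|_1\|f_{A^c}\|_1\le26\varepsilon .
$$
Given $A$, the terms $f_A$ and $f_{A^c}$ cancel in $\partial f$, so $\mathbb E|\partial f|\le104\varepsilon$. Proposition 5, followed by centering, gives $\ell=\sum_m\ell_m$ with $\mathbb E\ell_m=0$ and $\|f-\ell\|_1\le C\varepsilon$. In particular, $\lambda=\|\ell\|_1\le C\sqrt\varepsilon$.

**Step 3: back to a product.** Let $E_r$ be the $r$th elementary symmetric polynomial in $\ell_1,\dots,\ell_M$. Assign each index independently and uniformly to one of $r$ classes $A_1,\dots,A_r$. Then $E_r$ equals $r^r/r!$ times the average of $\prod_{i=1}^r\sum_{m\in A_i}\ell_m$ over all assignments.

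For a fixed assignment the $r$ factors are independent, and each is a conditional expectation of $\ell$. Hence $\|E_r\|_1\le(e\lambda)^r$. The function $F=\prod_m(1+\ell_m)$ therefore satisfies
$$
\|F-(1+f)\|_1\le\|\ell-f\|_1+\sum_{r\ge2}(e\lambda)^r\le C\varepsilon .
$$
Since $1+f\ge0$, the same bound holds for $|F|$. The product density $|F|/\mathbb E|F|$ is then within $2C\varepsilon$ of $1+f$.

**Step 4: general domains.** Identify each $\mathcal X_m$ with a Borel subset of $\{0,1\}^{\mathbb N}$. Keeping only the first $n$ digits of each coordinate does not increase any $\mathrm{TV}_A$. The finite case gives a product measure $Q^{(n)}$ for these digits, which we extend by zeros.

By compactness, a subsequence converges weakly to a product measure $Q$. We have $|P(B)-Q(B)|\le C\varepsilon$ for all sets $B$ depending on finitely many digits, and hence for all Borel sets. Finally, apply to each coordinate a measurable retraction onto $\mathcal X_m$. This fixes $P$, preserves products and does not increase total variation. ∎

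### 5.6 Proof of Theorem 6

**(i)** Let $\mathcal S$ be a partition of $[M]$. Projecting couplings and taking products of couplings show that, for any $P$ and $R$,
$$
W(\otimes_{S\in\mathcal S}P_S,\otimes_{S\in\mathcal S}R_S)\le\sum_{S\in\mathcal S}W(P_S,R_S)\le W(P,R).\tag{7}
$$
With $R=P_A\otimes P_{A^c}$, this says that refining $\mathcal S$ by $A$ moves $\otimes_SP_S$ by at most $W_A(P)$. Any partition $\mathcal S$ is reached from the trivial one by $\lceil\log_2|\mathcal S|\rceil$ refinements. Hence
$$
W(P,\otimes_{S\in\mathcal S}P_S)\le\lceil\log_2|\mathcal S|\rceil\max_AW_A(P).\tag{8}
$$
The partition into singletons gives (i).

**(ii)** Let $\mathcal B$ be the set of maps $b:2^{[M]}\to\{0,1\}$ with $b(A)+b(A^c)=1$ for all $A$, and let $V_A=\{b:b(A)=1\}$. The sets $V_A$ and $V_{A^c}$ partition $\mathcal B$. If $A_1,\dots,A_j$ have a common element, no two of them are complementary, so
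$$
|V_{A_1}\cap\dots\cap V_{A_j}|\ge2^{-j}|\mathcal B|.\tag{9}
$$

Let $\mathcal X_m=[N]^{\mathcal B}$. Join two points of $\mathcal X_m$ if they agree on $V_A$ for some $A\ni m$, and let $\varrho_m$ be the graph distance truncated at an integer $L\ge1$. Let $P$ be the law of $(\omega,\dots,\omega)$ with $\omega$ uniform.

Given $A$, take independent uniform $\omega'$ and $\omega''$. Let $\omega$ equal $\omega'$ on $V_A$ and $\omega''$ on $V_{A^c}$. Then $\omega$ is uniform, $\varrho_m(\omega,\omega')\le1$ for $m\in A$, and $\varrho_m(\omega,\omega'')\le1$ for $m\notin A$. Thus $W_A(P)\le M$.

Now let $\omega_1,\dots,\omega_M$ be independent and uniform. With probability tending to one as $N\to\infty$, they take distinct values at every $b\in\mathcal B$. In that case, for any $\omega$, the $M$ sets on which $\omega$ agrees with $\omega_1,\dots,\omega_M$ are disjoint. By (9),
$$
\sum_m2^{-\varrho_m(\omega,\omega_m)}\le1+M2^{-L}.
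$$
Jensen's inequality gives $\sum_m\varrho_m(\omega,\omega_m)\ge M\log_2\frac M{1+M2^{-L}}$. Letting $N\to\infty$ and then $L\to\infty$ proves the first claim.

By (7), $W(P,\otimes_mP_m)\le2\,\mathrm{dist}_W(P)$, so the price is at least $\frac12\log_2M$. The upper bound on the price follows from (i) and Lemma 11.

**(iii)** Round each coordinate to the center of a covering ball. By Lemma 11, and at an additive cost of $2\gamma M$, we may assume that $|\mathcal X_m|\le q$ and $\max_AW_A\le10\gamma M$. Put $N=\lceil\gamma^{-2}\log q\rceil$. If $M<N^2$, part (i) suffices. Otherwise let $s=\lfloor M/N^2\rfloor$.

We first use the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). The average entropies $h_j=\mathbb E_\sigma H(X_{\sigma(j)}\mid X_{\sigma[j-1]})$ are nonincreasing and lie in $[0,\log q]$. So some $i\in\{0,s,\dots,(N-1)s\}$ has $h_{i+1}-h_{i+s+1}\le\gamma^2$.

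Put $B=\sigma[i]$ and divide the remaining positions into consecutive blocks $S$ of size $s$. The leftover positions and $B$ form one exceptional block, of size at most $M/N\le\gamma M$. Let $P^z$ be the conditional law of $X$ given $X_B=z$, and put $T_S=\mathbb E_z\mathrm{KL}(P^z_S\|\otimes_{m\in S}P^z_m)$. Then
$$
\mathbb E_\sigma T_S=\sum_{j=1}^s(h_{i+1}-h_{i+j})\le s\gamma^2 .
$$
Fix $\sigma$ with $\sum_ST_S\le\gamma^2M$.

Marton's inequality (Marton, 1986) states that $W(R',R)\le\sqrt{s\,\mathrm{KL}(R'\|R)/2}$ when $R$ is a product measure on $s$ spaces of diameter at most one. There are at most $2N^2+1$ blocks. By (8), convexity of $W$ and the Cauchy–Schwarz inequality,
$$
W(P,\otimes_mP_m)\le C\gamma M\log N+2\gamma M+\Theta,\qquad\Theta=\sum_m\mathbb E_zW(P_m^z,P_m).
$$

To bound $\Theta$, choose 1-Lipschitz functions $\varphi_m^z$ with $\int\varphi_m^z\,dP_m=0$ and $\int\varphi_m^z\,dP_m^z=W(P_m^z,P_m)$. They satisfy $|\varphi_m^z|\le1$. The function
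$$
F_A(x)=\max_z\Big(\sum_{m\in A}\varphi_m^z(x_m)-\sum_{m\notin A}\varphi_m^z(x_m)\Big)
$$
is 1-Lipschitz. For fixed $x$ and uniform $A$, it is a maximum of at most $q^{|B|}$ Rademacher sums. Hence $\mathbb E_AF_A(x)\le\sqrt{2M|B|\log q}\le2\gamma M$.

For independent $X,X'\sim P$, choosing $z=X_B$ shows that $\mathbb E_A\mathbb E\,F_A(X_A,X'_{A^c})\ge\Theta/2$. Therefore $\Theta/2-2\gamma M\le\max_AW_A\le10\gamma M$, which completes the proof. ∎

### 5.7 Proofs of Corollaries 7 and 8

**Corollary 7.** Since $\mathrm{MMD}\le2\,\mathrm{TV}$, each $\mathrm{MMD}_A$ is 6-Lipschitz in total variation, and so is the scan. Corruption therefore contributes at most $6\beta$, and changing one observation moves the scan by at most $6/n$. By McDiarmid's inequality, it suffices to bound the expected error on uncorrupted data by $C/\sqrt n$, for fixed $\sigma$.

All embeddings have norm at most one. So it is enough to prove
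$$
\mathbb E\max_j\|\mu(\hat P_{\sigma[j]})-\mu(P_{\sigma[j]})\|\le C/\sqrt n,\tag{10}
$$
and to apply this also to the reversed order.

Let $K_j$ be the Gram matrix of $\otimes_{m\in\sigma[j]}k_m$. For independent random signs $\epsilon_a$, put
$$
Z_j=\sum_{a\ne b}\epsilon_a\epsilon_bK_j(a,b),\qquad t_j=\sum_{a\ne b}K_j(a,b).
$$
By symmetrization, the left side of (10) is at most $\frac2n(n+\mathbb E\max_j|Z_j|)^{1/2}$. The entries of $K_j$ lie in $[0,1]$ and are nonincreasing in $j$. Bonami's inequality, $\mathbb EZ^4\le81(\mathbb EZ^2)^2$ for quadratic polynomials in random signs (O'Donnell, 2014, Chapter 9), therefore gives
$$
\mathbb E_\epsilon(Z_i-Z_j)^4\le324\,(t_i-t_j)^2 .
$$
By the maximal inequality of Billingsley (1999, Theorem 10.2), such an increment bound implies
$$
\Pr\nolimits_\epsilon\big(\max_j|Z_j-Z_0|\ge x\big)\le C(t_0-t_M)^2x^{-4}.
$$
Since $t_0\le n^2$ and $\mathbb E|Z_0|\le2n$, we get $\mathbb E\max_j|Z_j|\le Cn$. This proves (10).

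The level statement follows because the scan vanishes on $\mathrm{Prod}$. The power statement follows from Theorem 3. ∎

**Corollary 8.** The swap preserves the dominating measure on $\mathcal X^2$. Hence
$$
\mathbb E[\xi\mid A]=\mathrm{TV}(P^{\otimes2},\tau_AP^{\otimes2})\ge\mathrm{TV}_A(P),
$$
and Theorem 4 gives the lower bound. For $Q\in\mathrm{Prod}$ the measure $Q^{\otimes2}$ is invariant under all swaps, so $\mathbb E[\xi\mid A]\le4\,\mathrm{TV}(P,Q)$. ∎
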